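# AN EXPONENTIAL LOWER BOUND FOR DAMPED NEWTON METHODS AND THE DIVERGENCE OF AFFINE COVARIANT STEP SIZE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit real analytic diffeomorphism $F$ of $\mathbb R^6$, with Jacobian $J$, for which each of the affine covariant quantities $J^{-1}D^mF$, $m\ge0$, is globally bounded. The Newton path from any $x_0$ reaches the zero of $F$ and has length $O(1+\|x_0\|)$. Nevertheless, for all distant $x_0$ in an open cone, the damped Newton method needs $e^{c\|x_0\|}$ iterations for *every* choice of step sizes in $(0,1]$, and it diverges if all step sizes exceed $e^{-c\|x_0\|}$. Consequently, backtracking on natural level functions, the Restrictive Monotonicity Test without back projection, and backward step control diverge from all sufficiently distant points of the cone, for each fixed choice of their parameters. From such points, a suitable approximate inverse with arbitrarily small covariant error makes convergence impossible for all step sizes in $(0,1]$. In dimension $n\ge6$, the worst-case complexity of optimally damped Newton iteration is $\exp(\Theta(\omega\ell))$ as $\omega\ell\to\infty$, where $\ell$ is the length of the Newton path and $\omega$ is an affine covariant Lipschitz constant near it. Classical continuation needs $O(\omega\ell)$ steps.

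**Key words.** Newton-type methods, globalization, Newton path, affine covariance, lower complexity bounds

**AMS subject classifications.** 58C15, 65H10, 65H20, 65Y20

## 1. Introduction

Let $F$ be a twice continuously differentiable map from an open subset of $\mathbb R^n$ to $\mathbb R^n$, with Jacobian $J$. A damped Newton-type method for the equation $F(x)=0$ has the form

$$x_{k+1}=x_k-t_kM(x_k)F(x_k),\qquad t_k\in(0,1],\tag{1.1}$$

where $M$ approximates $J^{-1}$. For $M=J^{-1}$ we speak of the *damped Newton method*. It is the Explicit Euler method for $\dot x=-f(x)$, where $f:=J^{-1}F$. The exact trajectory from $x_0$ satisfies $F(x(\tau))=e^{-\tau}F(x_0)$ and is called the *Newton path*. The trajectory of $\dot x=-M(x)F(x)$ is the *generalized Newton path* of Potschka [17].

Neither $f$ nor the Newton path changes when $F$ is replaced by $SF$ with an invertible matrix $S$. This property is called *affine covariance*. It motivates a long-standing program [8, 9, 5, 17]: choose $t_k$ from affine covariant information, so that the iterates follow the Newton path at a cost that is insensitive to bad scaling of the equations. The natural data for this program are the length $\ell$ of the path and a bound

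$$\|J(x)^{-1}D^2F(x)\|\le\omega\tag{1.2}$$

near it. Linearization is reliable over distances of order $1/\omega$, so one hopes to reach the solution in about $\omega\ell$ steps.

Two questions arise. Does a rule of this kind converge globally once its tolerance is small in terms of the covariant constants? And can any choice of step sizes achieve a cost polynomial in $\omega\ell$? We answer both in the negative.

All vector norms are Euclidean unless indicated, and linear and multilinear maps carry the induced norms. We write $D^0F=F$ and $\mathbf 1=(1,1,1)^T$. Indices of vectors in $\mathbb R^3$ are taken modulo $3$. The map $P:\mathbb R^3\to\mathbb R^2$ is $Pz=(z_1-z_3,z_2-z_3)$, so that $P\mathbf 1=0$ and $\|P\|=\sqrt3$.

## 2. Contributions

We construct a diffeomorphism of $\mathbb R^6$ with bounded $f$, a global constant $\omega$, and Newton paths of length $O(1+\|x_0\|)$. It has one zero and no singular points. For distant initial guesses in an open cone, we prove the following.

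1. Every step size sequence in $(0,1]$ needs exponentially many steps to approach the zero, even if it is chosen with full knowledge of $F$ (Theorem 9.3).
2. For every $\kappa\in(0,1)$ there is an $M$ with $\|I-MJ\|\le\kappa$ for which neither the generalized Newton path nor any sequence (1.1) approaches the zero (Theorem 9.4). Thus the contravariant condition $\|I-JM\|\le\kappa$ in the theory of [17] cannot be replaced by its covariant counterpart.
3. With fixed parameters, the Restrictive Monotonicity Test without back projection and backward step control diverge to infinity. So does every continuous, memoryless, translation invariant and affine covariant damping rule (Theorem 10.1).

How distant the initial guess must be depends on $\kappa$ in the second statement and on the rule in the third. The cone can be made to contain any prescribed proportion less than one of all directions. The two named rules also diverge on a simpler diffeomorphism of $\mathbb R^3$, whose covariant constants grow polynomially (Theorem 10.2).

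We complement the first statement with an exponential upper bound. For $n\ge6$, this determines the complexity of damping up to the constant in the exponent (Theorem 11.2). Since continuation needs only $O(\omega\ell)$ steps, the two classical ways of following the Newton path are exponentially far apart.

## 3. Summary

Section 4 reviews earlier work, and Section 5 collects the assumptions and two elementary estimates. Section 6 introduces a cyclic system of three equations, whose geometry is described in Section 7. Section 8 contains the central argument, a Lyapunov function for Euler steps with a one-sided error. In Section 9 we change coordinates so that exact damped Newton steps commit such an error. Section 10 treats specific step size rules, and Section 11 proves the upper bounds.

## 4. Existing approaches

Line search on a fixed level function $\|SF(x)\|$ converges when the level sets are compact and free of singularities, but it can force very short steps. Deuflhard [8, 9, 10] therefore introduced the natural level functions $\|J(x_k)^{-1}F(x)\|$. These change with $k$, and Ascher and Osborne [3] showed that the resulting method can cycle. Bock, Kostina and Schlöder [5] responded with the Restrictive Monotonicity Test (RMT), which avoids that cycle by limiting each step to the range in which the linearization is valid. The absence of a convergence proof for the RMT is noted in [17, Section 4]. Related path-oriented damping strategies appear in [2, 20].

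Potschka [17, 18] proved that backward step control (BSC) converges to the end point of the generalized Newton path if its tolerance $H$ lies below a threshold. The rule is affine covariant, but some of the assumptions are not. The threshold depends on $x_0$ and contains an exponential Gronwall factor. Our results show that an exponentially small threshold can be necessary for convergence itself, even when there is only one zero.

It is known that the Euler method may need exponentially small steps to *approximate* a trajectory; see [12] for gradient flows. That does not give a lower bound for root finding, since an iteration that leaves one Newton path can continue along another. Indeed, for gradients of convex functions with stable Hessians, damped Newton methods converge globally at a linear rate [14]. For self-concordant minimization, path following has better complexity guarantees than damping, but both guarantees are polynomial [11]. Bolte and Pauwels [6] construct a nonconvergent Newton flow for a degenerate convex function. In our example the flow converges from every point.

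Two ideas are borrowed. The outward spiral behind our example is that of Bernard and El Kharroubi [4] for reflected paths in a three-dimensional orthant; see [7, Section 3]. Passing to a piecewise linear picture on a logarithmic scale is familiar from lower bounds for interior point methods [1]. What we add is a mechanism by which the discretization error of Newton's method produces the reflection, and an analysis valid for all step size sequences. The continuation bound in Theorem 11.3 is classical in substance (compare [16, 13, 19], [9, Chapter 5], and back projection in [5]). We prove it only to have the comparison under identical assumptions.

## 5. The Newton path

The upper bounds in Section 11 use the following affine covariant assumptions, where $F(x_0)\ne0$.

**A1.** There is a $C^1$ curve $\xi:[0,1]\to\mathbb R^n$ of length $\ell$ with $\xi(1)=x_0$ and $F(\xi(\alpha))=\alpha F(x_0)$. We put $x^*=\xi(0)$.

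**A2.** There is an $\omega>0$ such that, at all points within distance $1/\omega$ of this curve, $F$ is defined, $J$ is invertible and (1.2) holds.

**A3.** There is a $\kappa<1$ such that $\|I-M(x)J(x)\|\le\kappa$ at these points.

The curve $\xi$ is the Newton path, parametrized by $\alpha=e^{-\tau}$.

**Lemma 5.1.** *Let (1.2) hold on the segment from $x$ to $y$, and let $d=\|y-x\|$. Then*

$$\|J(x)^{-1}J(y)-I\|\le e^{\omega d}-1.$$

*If $\omega d\le1$, then also*

$$\|J(x)^{-1}(F(y)-F(x))-(y-x)\|\le\omega d^2.$$

*Proof.* The matrix $E(\tau)=J(x)^{-1}J(x+\tau(y-x))$ satisfies $E(0)=I$ and $\|E'\|\le\omega d\|E\|$. Gronwall's inequality gives $\|E(\tau)-I\|\le e^{\omega d\tau}-1$. By integration, the second expression is at most $(e^{\omega d}-1-\omega d)/\omega\le\omega d^2$. □

**Lemma 5.2.** *Let A1 and A2 hold with $\omega=1$. For $0\le\alpha'\le\alpha\le1$, let $l$ be the length of $\xi$ on $[\alpha',\alpha]$, and let $p=(\alpha'-\alpha)\xi'(\alpha)$. If $\|p\|\le1/2$, then*

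$$\tfrac12\|p\|\le l\le2\|p\|,\qquad\|\xi(\alpha')-\xi(\alpha)-p\|\le4\|p\|^2.$$

*Proof.* From $\xi'=J(\xi)^{-1}F(x_0)$ we get $\|\xi''\|\le\|\xi'\|^2$. Hence $\log\|\xi'\|$ is $1$-Lipschitz with respect to arc length. The integral of $1/\|\xi'\|$ over the arc equals $\alpha-\alpha'$, so $1-e^{-l}\le\|p\|\le e^l-1$. This gives the first claim. The second follows from Lemma 5.1, because $p=J(\xi(\alpha))^{-1}[F(\xi(\alpha'))-F(\xi(\alpha))]$. □

## 6. A cyclic system

Define $G:\mathbb R^3\to\mathbb R^3$ by

$$G_i(z)=e^{z_i}-e^{-z_i-13z_{i-1}},\qquad i=1,2,3.\tag{6.1}$$

We use the abbreviations

$$s_i(z)=2z_i+13z_{i-1},\qquad a_i(z)=\frac1{1+e^{s_i(z)}},\qquad\varphi(s)=1-e^{-s}.$$

Then $G_i=e^{z_i}\varphi(s_i)$ and $s_i(\mathbf 1)=15$.

**Lemma 6.1.** *The map $G$ is a real analytic diffeomorphism of $\mathbb R^3$ with $G(0)=0$. For each $m\ge0$, the map $(DG)^{-1}D^mG$ is bounded on $\mathbb R^3$.*

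*Proof.* Put $n_i=e^{z_i}+e^{-z_i-13z_{i-1}}$. Then $DG=\operatorname{diag}(n_i)B$, where $(Bh)_i=h_i+13a_ih_{i-1}$. The entries of $B$ are bounded and $\det B=1+13^3a_1a_2a_3\ge1$, so $B^{-1}$ is bounded. Every partial derivative of $G_i$ of order $m$ has modulus at most $13^mn_i$. This proves the bounds.

The function $G_i$ increases strictly in $z_i$ and in $z_{i-1}$, and as a function of $z_i$ it is onto $\mathbb R$. An equation $G_i(z)=y_i$ is therefore equivalent to $z_i=h_i(z_{i-1})$ with a continuous decreasing $h_i:\mathbb R\to\mathbb R$. The decreasing map $h_3\circ h_2\circ h_1$ has exactly one fixed point, so $G$ is bijective. □

Let $v=-(DG)^{-1}G$ be the Newton increment of $G$, and put $\lambda=v+\mathbf 1$ and $\dot s_i=s_i(v)$. The equation $DG\,v=-G$ is equivalent to

$$(1+e^{s_i})\lambda_i+13\lambda_{i-1}=15,\quad\text{that is,}\quad\lambda_i=a_i(15-13\lambda_{i-1}).\tag{6.2}$$

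Consequently,

$$\dot s_i=2\lambda_i+13\lambda_{i-1}-15=-(e^{s_i}-1)\lambda_i.\tag{6.3}$$

By Lemma 6.1 we can fix $L\ge15$ such that $|15-13\lambda_i(z)|\le L$ for all $i$ and $z$. Then

$$|\lambda_i|\le La_i\le L,\qquad|\dot s_i|\le L,\qquad\|Pv\|^2=\|P\lambda\|^2\le8L^2\qquad\text{on }\mathbb R^3.\tag{6.4}$$

## 7. Geometric interpretation

This section is motivation and is not used in the proofs.

Consider the orthant $s_1,s_2,s_3>0$, whose walls are invariant under the Newton flow. Near the wall $s_3=0$ and far from the other two, we have $\lambda\approx(0,0,7.5)$ and

$$\dot s_1\approx82.5,\qquad\dot s_2\approx-15,\qquad\dot s_3\approx-7.5\,s_3.$$

A Newton path slides along this wall and approaches it exponentially fast. In $G_3=e^{z_3}\varphi(s_3)$ the first factor grows, so the residual decreases only because $s_3$ becomes exponentially small. When the path reaches the edge $s_2=s_3=0$, the wall becomes repelling. The path then travels along the edge towards the origin for as long as it takes to leave the wall again.

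Now suppose that every step of size $t$ commits an error of order $t^2$ directed away from the walls. Then $s_3$ stalls at order $t$, and the passage along the edge lasts only a time of order $\log(1/t)$. What remains is a motion from wall to wall, which expands by the factor $82.5/15$ on each. This is a spiral of the type found in [4]. At distance $r$ from the origin, breaking it requires $\log(1/t)$ to be of order $r$.

## 8. Biased steps

Fix the constants

$$\sigma=\tfrac12e^{-1-L},\qquad K=L^2e^L,\qquad A=32e^{3+3L}.$$

They satisfy $13\sigma\le1$, $2Le^{-2A}\le\sigma$ and $4A\ge64L$.

**Definition 8.1** (Biased step). *A step*

$$z^+=z+tv(z)+b\mathbf 1,\qquad t\in(0,1],\quad b\ge0,$$

*is called* biased *if $b\ge Kt^2$ holds whenever*

$$\min_is_i(z)\le1+L\quad\text{and}\quad\|Pv(z)\|\ge\sigma/2.\tag{8.1}$$

A superscript $+$ denotes evaluation at $z^+$. In particular, $s_i^+=s_i+t\dot s_i+15b$.

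The linear forms $V_j(z)=4z_{j-1}-5z_j+z_{j+1}$ vanish on $\mathbf 1$, sum to zero, and satisfy

$$s_j-s_{j+1}=2V_j-V_{j-1},\qquad21(z_{j-1}-z_j)=4V_j-V_{j-1}.\tag{8.2}$$

Since $|V_i|\le2\max_jV_j$, the second identity gives the first inequality in

$$\|Pz\|\le\max_jV_j(z)\le7\|z\|.\tag{8.3}$$

**Definition 8.2** (Depth and shallow points). *If all $s_i(z)>0$, we define the depths*

$$\delta_i(z)=\max\Big\{0,\log\frac{\varphi(1)}{\varphi(s_i(z))}\Big\}$$

*and, with $\chi(g)=-1/(1+e^g)\in(-1,0)$, the functions*

$$W_j=V_j-4\delta_{j-1}+A\chi(s_{j-1}-s_{j+1}),\qquad W=\max_jW_j.$$

*A point $z$ is* shallow *if all $s_i(z)>0$, $W(z)\ge4A$, and $\max_i\delta_i(z)\le W(z)/16$.*

We first show that the wall belonging to a maximizing index has almost no influence.

**Lemma 8.3.** *Let $z$ be shallow and $W(z)=W_j(z)$. Then*

$$|\lambda_j|\le\sigma a_{j+1},\qquad14a_{j+1}\le\lambda_{j+1}\le16a_{j+1}.$$

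*If in addition $\min_is_i\le1+L$, then (8.1) holds.*

*Proof.* We have $V_j\ge W$ and $V_{j-1}\le W+4\max_i\delta_i+A\le3W/2$. By (8.2), $s_j-s_{j+1}\ge W/2\ge2A$. Since $s_{j+1}>0$, we obtain

$$|\lambda_j|\le Le^{-s_j}\le Le^{-2A}e^{-s_{j+1}}\le2Le^{-2A}a_{j+1}\le\sigma a_{j+1}.$$

The bounds for $\lambda_{j+1}$ follow from (6.2).

If some $s_i\le1+L$, then (6.2) gives $\|\lambda\|_\infty\ge15/(14+e^{1+L})\ge2\sigma$. As $|\lambda_j|\le\sigma$, two components of $\lambda$ differ by at least $\sigma$. Hence $\|Pv\|=\|P\lambda\|\ge\sigma/\sqrt2$. □

**Lemma 8.4.** *Consider a biased step from a shallow point $z$. If $s_i^+<1$, then (8.1) holds and*

$$\varphi(s_i^+)\ge e^{-t\lambda_i}\varphi(s_i)+b,\qquad\delta_i^+\le\delta_i+t\lambda_i.\tag{8.4}$$

*In particular, all three numbers $s_i^+$ are positive.*

*Proof.* If $s_i^+<1$, then $s_i<1+L$ by (6.4). Lemma 8.3 gives (8.1), so $b\ge Kt^2$.

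By (6.3), $\varphi'(s_i)\dot s_i=-\lambda_i\varphi(s_i)$. Moreover, $|\varphi''|\le e^L$ on $[-L,\infty)$ and $e^{-t\lambda_i}\le1-t\lambda_i+Kt^2/2$. Since $0<\varphi(s_i)<1$, Taylor's theorem yields

$$\varphi(s_i+t\dot s_i)\ge(1-t\lambda_i)\varphi(s_i)-\tfrac12Kt^2\ge e^{-t\lambda_i}\varphi(s_i)-Kt^2.$$

As $\varphi'\ge1/e$ on $(-\infty,1]$, adding $15b$ to the argument increases $\varphi$ by at least $15b/e\ge b+Kt^2$. This proves the first inequality in (8.4), and hence $s_i^+>0$. The second follows by dropping $b$ and taking logarithms. □

The next lemma is the main estimate. It requires no smallness of $t$.

**Lemma 8.5.** *A biased step from a shallow point $z$ satisfies*

$$W(z^+)\ge W(z)+13\,t\min_ia_i(z).$$

*Proof.* Choose $j$ with $W(z)=W_j(z)$ and put

$$g=s_{j-1}-s_{j+1},\qquad X=t\lambda_{j-1}+\delta_{j-1}-\delta_{j-1}^+,\qquad Y=\chi(g^+)-\chi(g).$$

Because $V_j(\mathbf 1)=0$,

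$$W_j^+-W_j=t(\lambda_{j+1}-5\lambda_j)+4X+AY.$$

The first term is at least $13ta_{j+1}$ by Lemma 8.3. It remains to show that $4X+AY\ge0$.

*The term $Y$ is nonnegative.* We have $g^+-g=t(\dot s_{j-1}-\dot s_{j+1})\le2L$. If $\lambda_{j-1}\ge0$, the first form of (6.3) and Lemma 8.3 give

$$g^+-g=t(2\lambda_{j-1}+11\lambda_{j+1}-13\lambda_j)\ge0.$$

If $\lambda_{j-1}<0$, the second form and $\lambda_{j+1}>0$ give

$$g^+-g\ge t(e^{s_{j-1}}-1)|\lambda_{j-1}|\ge0.\tag{8.5}$$

Since $\chi$ is increasing, $Y\ge0$ in both cases.

*The case $X<0$.* By Lemma 8.4, this case requires $s_{j-1}^+\ge1$. Thus $\delta_{j-1}^+=0$ and $X=t\lambda_{j-1}+\delta_{j-1}$. It follows that

$$\lambda_{j-1}<0,\qquad X\ge-t|\lambda_{j-1}|,\qquad\delta_{j-1}<L.$$

The last inequality implies $\varphi(s_{j-1})\ge\varphi(1)e^{-L}\ge e^{-L}/2$.

By (6.2), $\lambda_{j-1}<0$ forces $\lambda_{j+1}>1$. Lemma 8.3 then gives $a_{j+1}>1/16$, so $s_{j+1}<3$. Every point of $[g,g^+]$ therefore has modulus at most $s_{j-1}+3+2L$. Using $\chi'(\tau)\ge e^{-|\tau|}/4$ and (8.5), we find

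$$Y\ge\tfrac14e^{-3-2L}\varphi(s_{j-1})\,t|\lambda_{j-1}|\ge\tfrac18e^{-3-3L}\,t|\lambda_{j-1}|.$$

Hence $AY\ge4t|\lambda_{j-1}|\ge-4X$. □

**Theorem 8.6.** *Let $z_{k+1}=z_k+t_kv(z_k)+b_k\mathbf 1$, $k\ge0$, be biased steps, with $\min_is_i(z_0)\ge1$ and $W(z_0)\ge4A$. Then exactly one of the following holds.*

*i) All $z_k$ are shallow, and $W(z_k)$ is increasing. If the $t_k$ are bounded away from zero along every bounded subsequence of $(z_k)$, then $\|z_k\|\to\infty$.*

*ii) There is a first $N$ for which $z_N$ is not shallow. Then $W(z_0)\le\dots\le W(z_N)=:\overline W$. Moreover, there is an $m<N$ such that $z_m,\dots,z_{N-1}$ satisfy (8.1) and*

$$\sum_{k=m}^{N-1}t_k\ge1,\qquad\sum_{k=m}^{N-1}t_k^2\le\sum_{k=m}^{N-1}b_k\le e^{-\overline W/32}.\tag{8.6}$$

*Proof.* The point $z_0$ is shallow, and the monotonicity statements follow from Lemma 8.5.

Suppose that all $z_k$ are shallow and that the condition on the $t_k$ in *i)* holds. If a subsequence were bounded, Lemma 8.5 would increase $W$ by a fixed amount infinitely often. Then $\|z_k\|\ge W(z_k)/7\to\infty$, a contradiction.

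Now let $z_N$ be the first point that is not shallow. Lemmas 8.4 and 8.5 show that all $s_i(z_N)>0$ and $\overline W\ge4A$. Hence $\delta_i(z_N)>\overline W/16$ for some $i$. Let $m_0<N$ be the last index with $s_i(z_{m_0})\ge1$. Lemma 8.4 applies to this $i$ for $m_0\le k<N$. It gives (8.1), hence $b_k\ge t_k^2$, and

$$4L\le\overline W/16<\delta_i(z_N)\le L\sum_{k=m_0}^{N-1}t_k.$$

We can thus choose $m\ge m_0$ with $1\le\sum_{k=m}^{N-1}t_k\le2$. Iterating the first inequality in (8.4) gives

$$e^{-2L}\sum_{k=m}^{N-1}b_k\le\varphi(s_i(z_N))\le e^{-\overline W/16}.$$

Since $2L\le\overline W/32$, this proves (8.6). □

## 9. The lower bound

We now make every exact damped Newton step a biased step. To this end we add three variables $w$ that follow a point moving on a torus. The Euler error of a convex function of $w$ has a fixed sign, and we feed this error into the direction $\mathbf 1$.

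The parametrization

$$T(p)=\big((2+\cos p_1)\cos p_2,\ (2+\cos p_1)\sin p_2,\ \sin p_1\big)$$

satisfies $\|T\|\le3$, $\|h\|\le\|DT\,h\|\le3\|h\|$ and $\|D^2T[h,h]\|\le4\|h\|^2$. Fix $\theta\in(0,1/2)$ and set

$$\varepsilon=\frac{\sigma}{400L^2},\qquad\zeta=16\varepsilon^2L^2=\frac{\varepsilon\sigma}{25},\qquad R=\max\Big\{\frac{L}{\theta\zeta},\frac{20000K}{\varepsilon^2\sigma^2}\Big\},$$

$$\gamma(p)=T(\varepsilon p)-T(0),\qquad q(w)=\sqrt{1+\|w\|^2}-1.$$

For $x=(u,w)\in\mathbb R^3\times\mathbb R^3$ define

$$F(x)=\begin{pmatrix}G(z)\\ \sinh y\end{pmatrix},\qquad z=u+Rq(w)\mathbf 1,\qquad y=w-\gamma(Pu).\tag{9.1}$$

Hyperbolic functions act componentwise. The initial guesses are taken from the nonempty open cone

$$\mathcal C_\theta=\{x=(u,w):\ \|Pu\|>\theta\|x\|,\ \|w\|>\theta\|x\|\}.$$

Its share of the unit sphere tends to one as $\theta\to0$. We put $r_0=8A/\theta$ and $c=\theta/128$.

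**Lemma 9.1.** *The map (9.1) is a real analytic diffeomorphism of $\mathbb R^6$ with $F(0)=0$. For each $m\ge0$, the map $J^{-1}D^mF$ is bounded on $\mathbb R^6$. There is a constant $C_0$ such that the Newton path from any $x_0$ converges to $0$ and has length at most $C_0(1+\|x_0\|)$.*

*Proof.* Write $F=\widehat G\circ\Psi$, where $\Psi(u,w)=(z,y)$ and $\widehat G(z,y)=(G(z),\sinh y)$. Since $Pz=Pu$, the inverse of $\Psi$ is given by $w=y+\gamma(Pz)$ and $u=z-Rq(w)\mathbf 1$. All derivatives of positive order of $\Psi$ and $\Psi^{-1}$ are bounded. By Lemma 6.1, $\widehat G$ is a diffeomorphism and each $(D\widehat G)^{-1}D^m\widehat G$ is bounded. The first two assertions follow from the chain rule.

The Newton path is $\tau\mapsto F^{-1}(e^{-\tau}F(x_0))$, and its speed $\|f\|$ is bounded. Since $\|F(x)\|$ grows at most exponentially in $\|x\|$, the residual has norm at most one after a time $O(1+\|x_0\|)$. The rest of the path has length at most the maximum of $\|D(F^{-1})\|$ on the closed unit ball. □

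We write $-f(x)=(\Delta u,\Delta w)$. The next lemma allows an additional term $\nu_k$, which is needed only for Theorem 9.4.

**Lemma 9.2.** *Let $x_0\in\mathcal C_\theta$ with $r:=\|x_0\|\ge r_0$, and let*

$$x_{k+1}=x_k+t_k(\Delta u_k+\nu_k\mathbf 1,\ \Delta w_k),\qquad t_k\in(0,1],\quad\nu_k\ge0.$$

*Then the corresponding points $z_k$ perform biased steps with $b_k\ge t_k\nu_k$. Furthermore, $\min_is_i(z_0)\ge1$ and $W(z_0)\ge\theta r/2\ge4A$.*

*Proof.* The Newton equation reads $D\Psi\,(\Delta u,\Delta w)=(v(z),-\tanh y)$. This gives

$$\Delta u+R\,(Dq(w)\Delta w)\mathbf 1=v,\qquad P\Delta u=Pv,\qquad\Delta w=D\gamma(Pu)Pv-\tanh y.\tag{9.2}$$

Omitting the index $k$, we obtain $z^+=z+tv+b\mathbf 1$ with

$$b=t\nu+R\,[\,q(w+t\Delta w)-q(w)-tDq(w)\Delta w\,].\tag{9.3}$$

Convexity of $q$ shows $b\ge t\nu\ge0$.

*Decay of $y$.* By (9.2), Taylor's theorem and (6.4),

$$\|y^+-(y-t\tanh y)\|\le2\varepsilon^2t^2\|Pv\|^2\le\zeta t.$$

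The function $\rho\mapsto\rho-t\tanh\rho+\zeta t$ is nondecreasing on $[0,\infty)$, and it is at most $\rho-\zeta t$ for $\rho\ge3\zeta$. Also, $\|y_0\|\le r+6\le2r$. With $\tau_k=t_0+\dots+t_{k-1}$, induction therefore gives

$$\|y_k\|_\infty\le\max\{3\zeta,\ 2r-\zeta\tau_k\}.\tag{9.4}$$

*The initial point.* Since $q(w_0)\ge\theta r/2$,

$$s_i(z_0)\ge-15r+7R\theta r\ge1+L+2Lr/\zeta.\tag{9.5}$$

All depths thus vanish at $z_0$. By (8.3), $W(z_0)\ge\|Pu_0\|-A\ge\theta r/2$.

*The bias.* Suppose that $z_k$ satisfies (8.1). Since $s_i(z_k)\ge s_i(z_0)-L\tau_k$, inequality (9.5) forces $\tau_k\ge2r/\zeta$. By (9.4), $\|y_k\|\le6\zeta\le\varepsilon\sigma/4$. Hence $\|w_k\|\le7$, and (9.2) yields

$$\frac{\varepsilon\sigma}4\le\|\Delta w_k\|\le1.$$

On the ball of radius $8$ we have $D^2q\succeq65^{-3/2}I\succeq I/625$. Now (9.3) gives

$$b_k\ge\frac{Rt_k^2}{1250}\cdot\frac{\varepsilon^2\sigma^2}{16}\ge Kt_k^2.\qquad\square$$

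**Theorem 9.3** (Exponential lower bound). *Let $F$ be given by (9.1), and let $x_0\in\mathcal C_\theta$ with $r=\|x_0\|\ge r_0$. Apply the damped Newton method with arbitrary step sizes $t_k\in(0,1]$.*

*i) If $\|x_k\|\le cr$, then at least $e^{cr}$ of the step sizes $t_0,\dots,t_{k-1}$ are at most $e^{-cr}$. In particular, $k\ge e^{cr}$.*

*ii) If $t_k>e^{-cr}$ for all $k$, then $\|x_k\|\to\infty$.*

*Proof.* By Lemma 9.2 with $\nu_k=0$, Theorem 8.6 applies. Since $V_j(z)=V_j(u)$, we have

$$\|x_k\|\ge W(z_k)/7\ge\theta r/14>cr\tag{9.6}$$

for all $k$ in its first alternative, and for all $k\le N$ in its second.

If $\|x_k\|\le cr$, the second alternative therefore holds with $N<k$. As $\overline W/32\ge2cr$, the step sizes in (8.6) are each at most $e^{-cr}$, and their sum is at least one. This proves *i)*.

Under the hypothesis of *ii)*, the second alternative is impossible. The first gives $\|z_k\|\to\infty$, and hence $\|x_k\|\to\infty$. □

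Part *i)* covers randomized rules, rules with memory, and exact line search over $(0,1]$ on any merit function, including the distance to the solution.

**Theorem 9.4** (The covariant $\kappa$-condition). *Let $F$ be given by (9.1) and let $\kappa\in(0,1)$. There are a real analytic $M$ with $\|I-MJ\|\le\kappa$ on $\mathbb R^6$ and a number $r_\kappa$ with the following property. If $x_0\in\mathcal C_\theta$ and $r=\|x_0\|\ge r_\kappa$, then every sequence (1.1) satisfies $\|x_k\|>cr$ for all $k$. The generalized Newton path from $x_0$ exists for all $\tau\ge0$ and satisfies $\|x(\tau)\|\ge cr$.*

*Proof.* With $\mathbf e=(\mathbf 1,0)\in\mathbb R^6$, put

$$M=\Big(I-\frac{\kappa\,\mathbf e f^T}{\sqrt{3(1+\|f\|^2)}}\Big)J^{-1}.$$

Then $\|I-MJ\|\le\kappa$, and (1.1) is the iteration of Lemma 9.2 with $\nu=\kappa\|f\|^2/\sqrt{3(1+\|f\|^2)}$.

At a point that satisfies (8.1) we have $\|f\|\ge\|Pv\|/\sqrt3\ge\sigma/4$, so $\nu\ge\kappa\sigma^2/40$. The second alternative of Theorem 8.6 would therefore imply

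$$\frac{\kappa\sigma^2}{40}\le\sum_{k=m}^{N-1}t_k\nu_k\le\sum_{k=m}^{N-1}b_k\le e^{-2cr}.$$

This fails for large $r$, so (9.6) holds for all $k$.

The field $MF$ is smooth and bounded. Its trajectories exist for all times and are locally uniform limits of Euler polygons. This proves the last assertion. □

## 10. Affine covariant step size rules

For $f(x)\ne0$, put

$$\omega(x,t)=\sup_{0<\tau\le t}\frac{\|J(x)^{-1}J(x-\tau f(x))-I\|}{\tau\|f(x)\|}.$$

We consider the following rules for the damped Newton method. In each of them, $f$ stands for $f(x)$.

**(NAT)** Starting from $t=1$, multiply $t$ by a fixed factor in $(0,1)$ until $\|J(x)^{-1}F(x-tf)\|\le(1-\mu t)\|f\|$, where $\mu\in[0,1)$ is fixed.

**(OPT)** Take $t=\min\{1,\eta/(\widehat\omega\|f\|)\}$ with fixed $\eta,\widehat\omega>0$. This is the form of the theoretically optimal damping in [9].

**(RMT)** Take any $t\in(0,1]$ such that $t=1$ or $t\,\omega(x,t)\|f\|\ge\eta$, where $\eta>0$ is fixed.

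**(BSC)** Take any $t\in(0,1]$ such that $t=1$ or $t\|f(x-tf)-f\|\ge H$, where $H>0$ is fixed.

The last two conditions are deliberately permissive. The RMT of [5], without back projection, takes the largest $t\le1$ with $t\,\omega(x,t)\|f\|\le\eta$ and thus satisfies (RMT). Its practical version replaces $\omega(x,t)$ by the lower estimate

$$\frac{2\|J(x)^{-1}[F(x-tf)-(1-t)F(x)]\|}{t^2\|f\|^2}$$

and accepts a damped step if the resulting product lies in an interval $[\eta_\star,\eta^\star]$. It satisfies (RMT) with $\eta=\eta_\star$. Likewise, the rule of [17] satisfies (BSC).

Finally, suppose that a rule determines $t$ from $F$ and the current iterate $x$ alone, and that it is invariant under $F\mapsto SF$ and under translations of the variable. Then $t$ depends only on the normalized map

$$F_x(h)=J(x)^{-1}F(x+h).$$

Let $\mathcal F$ be the set of smooth maps of $\mathbb R^6$ whose Jacobian is invertible everywhere and equals $I$ at the origin. We give it the topology of locally uniform convergence of all derivatives.

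**(GEN)** Take $t=\mathcal T(F_x)$, where $\mathcal T:\mathcal F\to(0,1]$ is lower semicontinuous.

**Theorem 10.1.** *Let $F$ be given by (9.1). For each of the five rules and each fixed choice of its parameters, there is an $r_1$ such that $\|x_k\|\to\infty$ for all $x_0\in\mathcal C_\theta$ with $\|x_0\|\ge r_1$. There is also a constant $C$ such that (BSC) diverges from $x_0\in\mathcal C_\theta$ whenever $\|x_0\|\ge r_0$ and $H>Ce^{-2c\|x_0\|}$.*

*Proof.* By Theorem 9.3, it suffices to bound $t$ away from zero independently of $x$. Let $\beta=\sup\|f\|$ and $\omega=\sup\|J^{-1}D^2F\|$. Both are finite by Lemma 9.1. Lemma 5.1 gives $\omega(x,t)\le\overline\omega:=(e^{\omega\beta}-1)/\beta$. These bounds settle (OPT) and (RMT). They also give

$$\|J(x)^{-1}F(x-tf)\|\le\big(1-t+\tfrac12\overline\omega\beta t^2\big)\|f\|,$$

so the test in (NAT) is passed once $t\le2(1-\mu)/(\overline\omega\beta)$.

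Since $Df=I-J^{-1}D^2F[f,\cdot]$, the field $f$ has Lipschitz constant $1+\omega\beta$. A step of (BSC) with $t<1$ therefore satisfies $H\le(1+\omega\beta)\beta t^2$. This also proves the last assertion, with $C=(1+\omega\beta)\beta$.

For (GEN), we write

$$D^mF_x(h)=J(x)^{-1}J(x+h)\cdot(J^{-1}D^mF)(x+h).$$

By Lemmas 5.1 and 9.1, these derivatives and the inverses $DF_x(h)^{-1}$ are bounded uniformly in $x$ when $h$ ranges over a compact set. By the Arzelà–Ascoli theorem, $\{F_x:x\in\mathbb R^6\}$ has compact closure in $\mathcal F$. The function $\mathcal T$ attains a positive minimum on it. □

This is consistent with the convergence theorems of [17, 18], in which $H$ is chosen after $x_0$.

If the covariant constants are allowed to grow polynomially, the torus is not needed and three variables suffice.

**Theorem 10.2.** *The map*

$$F(u)=G\big(u+R'\|Pu\|^2\mathbf 1\big),\qquad R'=4K/\sigma^2,$$

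*is a real analytic diffeomorphism of $\mathbb R^3$. For all $\theta,\eta,H>0$ there is an $r_1$ such that (RMT) and (BSC) produce $\|u_k\|\to\infty$ whenever $\|Pu_0\|>\theta\|u_0\|$ and $\|u_0\|\ge r_1$.*

*Proof.* The map $z=\Psi(u)=u+R'\|Pu\|^2\mathbf 1$ has the inverse $u=z-R'\|Pz\|^2\mathbf 1$, so $F$ is a diffeomorphism. A damped Newton step $u^+=u-tf(u)$ gives exactly

$$z^+=z+tv+R't^2\|Pv\|^2\mathbf 1,$$

which is a biased step. For large $r=\|u_0\|$ we have $s_i(z_0)\ge15(R'\theta^2r^2-r)\ge1$ and $W(z_0)\ge\theta r/2\ge4A$. Hence Theorem 8.6 applies.

Put $\varrho=1+\|Pu\|$. The matrices $D\Psi(u)^{\pm1}=I\pm2R'\mathbf 1(Pu)^TP$ have norm $O(\varrho)$. In one step, both they and $z$ change by $O(t)$. The field $v$ is bounded and Lipschitz, and $f=-(D\Psi)^{-1}v(z)$. Together with Lemma 5.1 for $G$, this gives

$$\|f(u^+)-f(u)\|=O(\varrho t),\qquad\|J(u)^{-1}J(u^+)-I\|=O(\varrho^2t).$$

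Both rules therefore satisfy $t_k\ge c'\varrho_k^{-2}$ with a constant $c'>0$ independent of $u_0$.

At a shallow point, (8.3) gives $\|Pz\|\le\max_jV_j\le2W$. The second alternative of Theorem 8.6 would thus imply $c'(1+2\overline W)^{-2}\le e^{-\overline W/64}$. This is false for large $r$, because $\overline W\ge\theta r/2$. The first alternative gives divergence. □

## 11. Damping and continuation

Under A1 and A2, Lemma 5.1 shows that full Newton steps converge quadratically from the ball of radius $1/(4\omega)$ around $x^*$. We measure the cost of globalization by the number of steps needed to enter this ball.

**Definition 11.1.** *For a triple $(F,x_0,\omega)$ satisfying A1 and A2, consider the least $k$ for which some step sizes in $(0,1]$ give a damped Newton iterate with $\|x_k-x^*\|\le1/(4\omega)$. We denote by $N_n(\Lambda)$ the supremum of this number over all such triples in dimension $n$ with $\omega\ell\le\Lambda$.*

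**Theorem 11.2** (Complexity of damping). *There are absolute constants $c_1,c_2,\Lambda_0>0$ such that*

$$e^{c_1\Lambda}\le N_n(\Lambda)\le e^{c_2\Lambda}\qquad\text{for all }n\ge6,\ \Lambda\ge\Lambda_0.$$

*The upper bound holds in every dimension.*

*Proof. Lower bound.* Take (9.1) with $\theta=1/4$ and its global constant $\omega$. Choose $x_0\in\mathcal C_\theta$ with $r=\|x_0\|=\Lambda/(C_0\omega)-1$. Lemma 9.1 gives $\omega\ell\le\Lambda$. For large $\Lambda$ we have $r\ge r_0$ and $cr\ge1/(4\omega)$, so Theorem 9.3 gives $N_6(\Lambda)\ge e^{cr}$. For $n>6$, append the identity map in the remaining variables and start these at zero.

*Upper bound.* Scale the variables so that $\omega=1$. We use $t_k=\min\{1,h/\|f(x_k)\|\}$, with $h>0$ to be chosen. Put

$$\alpha_k=\prod_{i<k}(1-t_i),\qquad\xi_k=\xi(\alpha_k),\qquad d_k=\|\xi_k-x_k\|,\qquad m_k=\|x_{k+1}-x_k\|\le h.$$

Assume for the moment that $d_k+h\le c_0$, where $c_0\le1/4$ is a small absolute constant. All implied constants below are absolute. By Lemma 5.1,

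$$J(x_k)^{-1}F(\xi_k)=f(x_k)+\xi_k-x_k+O(d_k^2),\qquad J(\xi_k)^{-1}J(x_k)=I+O(d_k).$$

The vector $p_k=(\alpha_{k+1}-\alpha_k)\xi'(\alpha_k)=-t_kJ(\xi_k)^{-1}F(\xi_k)$ therefore satisfies

$$p_k=x_{k+1}-x_k-t_k(\xi_k-x_k)+O\big(d_k(m_k+t_kd_k)\big).$$

In particular $\|p_k\|=O(m_k+t_kd_k)$, which is at most $1/2$ if $c_0$ is small. Lemma 5.2 now gives

$$\xi_{k+1}-\xi_k=x_{k+1}-x_k-t_k(\xi_k-x_k)+\rho_k,\qquad\|\rho_k\|\le C_1(d_k+h)(m_k+t_kd_k),$$

with an absolute constant $C_1$. Decrease $c_0$ so that $C_1c_0\le1/4$. Then

$$d_{k+1}\le d_k-\tfrac34t_kd_k+C_1(d_k+h)m_k,\qquad\|\xi_{k+1}-\xi_k\|\ge\tfrac34m_k-\tfrac54t_kd_k.\tag{11.1}$$

Set $h=c_0e^{-3C_1\Lambda}$, and suppose that $d_k+h\le c_0$ for all $k<N$. Since $d_0=0$, summing the first inequality in (11.1) over $k<N$ gives $\sum t_kd_k\le\frac13\sum m_k$. The second then gives $\sum m_k\le3\ell$. Using the first inequality again, we obtain

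$$d_N+h\le h\prod_{k<N}(1+C_1m_k)\le he^{3C_1\ell}\le c_0.$$

By induction, these bounds hold for every $N$.

Each step with $t_k<1$ has $m_k=h$, so a full step occurs among the first $\lfloor3\Lambda/h\rfloor+1$ steps. After it, $\alpha_k=0$ and $\|x_k-x^*\|=d_k\le1/4$. □

The exponential cost disappears if the method remembers the vector $F(x_0)$. Starting from $\alpha_0=1$, consider the continuation method

$$\alpha_{k+1}=\max\Big\{0,\ \alpha_k-\frac{h}{\|M(x_k)F(x_0)\|}\Big\},\qquad x_{k+1}=x_k-M(x_k)\big[F(x_k)-\alpha_{k+1}F(x_0)\big].\tag{11.2}$$

Each step evaluates $F$ once and applies $M(x_k)$ to two vectors.

**Theorem 11.3.** *Let A1, A2 and A3 hold, and let $h=(1-\kappa)^3/(32\omega)$. Then (11.2) satisfies*

$$\alpha_k=0\quad\text{and}\quad\|x_k-x^*\|\le\frac{1-\kappa}{4\omega}\qquad\text{for all }k\ge1+\frac{256\,\omega\ell}{(1-\kappa)^3}.$$

*From then on it is iteration (1.1) with full steps. It converges to $x^*$ linearly, and quadratically if $\kappa=0$.*

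*Proof.* Scale to $\omega=1$, and write $\mu=1-\kappa$ and $\xi_k=\xi(\alpha_k)$. We show by induction that $\|x_k-\xi_k\|\le\mu/4-\mu^2/8$. This is true for $k=0$. If it holds for $k$, then A3 and Lemma 5.1 give

$$\tfrac\mu2\|\xi'(\alpha_k)\|\le\|M(x_k)F(x_0)\|\le4\|\xi'(\alpha_k)\|.$$

By Lemma 5.2, the arc from $\xi_k$ to $\xi_{k+1}$ has length at most $4h/\mu=\mu^2/8$. If $\alpha_{k+1}>0$, its length is at least $h/8$. Hence $d:=\|x_k-\xi_{k+1}\|\le\mu/4$. Since $\alpha_{k+1}F(x_0)=F(\xi_{k+1})$, A3 and Lemma 5.1 yield

$$\|x_{k+1}-\xi_{k+1}\|\le\kappa d+2d^2\le(1-\mu/2)d.\tag{11.3}$$

This completes the induction. At most $8\ell/h$ steps can have $\alpha_{k+1}>0$. Afterwards $\xi_k=x^*$, and (11.3) gives the stated rates. □

On the example (9.1), continuation thus reaches the region of local convergence in $O(1+\|x_0\|)$ steps. This remains true for the approximate inverse of Theorem 9.4, with which no damping strategy converges from distant points of $\mathcal C_\theta$.

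## 12. Conclusions

A short and regular Newton path does not guarantee that damping can reach the solution efficiently. In dimension at least six, the best step sizes in $(0,1]$ need $\exp(\Theta(\omega\ell))$ iterations in the worst case. The affine covariant rules of Section 10, with fixed parameters, diverge on a map whose covariant constants are all finite. A damped step aims along the Newton path through the current iterate, and so it never corrects the errors of earlier steps. Continuation corrects them in every step and has linear cost.

These are worst-case statements in exact arithmetic. Our constants are very large, and we make no claim about how often the mechanism occurs in applications. We have not determined the best constant in the exponent, the growth of $N_n(\Lambda)$ for $2\le n\le5$, or the effect of step sizes outside $(0,1]$.
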